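# Semi-Parametric Weighted Null-Space Fitting with Non-Smooth Noise Spectra: Efficiency for Almost All ARX Orders, but Not for All

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-parametric weighted null-space fitting (WNSF) replaces the noise model by a high-order ARX model. Its asymptotic efficiency is known for rational noise spectra, which the ARX model eventually captures up to a negligible error. In this paper, we ask what happens when the spectrum is only bounded above and below, with no smoothness at all. We show that, for every such spectrum, the method attains its usual asymptotic covariance for a set of ARX orders of density one, in open and closed loop. In general, half of the null-space equations are discarded for this purpose. With a white reference and a proportional controller, the algorithm is unchanged. The exceptional orders cannot be avoided in advance: for any deterministic choice of orders, there is a spectrum for which the estimate is not even $\sqrt N$-consistent. Averaging the estimates over a range of orders gives efficiency for every spectrum. These results rest on a theorem of independent interest: the linear predictors of any such spectrum converge in $L^4$ in the Cesàro sense. The exponent 4, which is the one the variance analysis requires, is the largest for which the underlying bound holds at every dynamic range.

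## 1 Introduction

In prediction error identification, the noise model has two roles. In open loop it determines the accuracy of the dynamic-model estimate, and in closed loop it also determines whether that estimate is consistent. A common recommendation is therefore to let the noise-model order grow, which leads to the asymptotic covariance derived by Forssell and Ljung (1999).

Galrinho, Rojas and Hjalmarsson (2017a) showed that this covariance can be attained with least squares only. Their method, semi-parametric weighted null-space fitting (WNSF), estimates an ARX model of order $n$ from $N$ samples and then reduces it to a dynamic model. It is intended for noise with no low-order description. Its analysis, however, assumes a fixed rational noise filter.

Restrictions of this type are standard. Berk (1974) and Ljung and Wahlberg (1992) require absolutely summable autoregressive coefficients, with a tail beyond lag $n$ that is negligible at the given sample size. The analyses of fully parametric WNSF (Galrinho et al., 2017b) and of the recent method by Mu (2026) build on this theory and concern rational noise. In open-loop regression, efficient estimators have been obtained by autoregressive prewhitening (Amemiya, 1973) and by spectral smoothing (Hannan, 1963; Hidalgo and Robinson, 2002), also under regularity conditions on the spectrum.

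In this paper, we ask whether semi-parametric WNSF needs the noise spectrum to be regular. We assume only that the spectrum is bounded above and below. It may be discontinuous everywhere, in which case the tail of the autoregressive coefficients has an infinite absolute sum for every $n$. The answer has three parts.

1. For every such spectrum, the method is efficient for almost all ARX orders.
2. For every deterministic choice of orders, there is a spectrum for which the error is nearly as large as $\sqrt{n/N}$ along a subsequence.
3. The average of the estimates with orders between $n$ and $2n$ is efficient for every such spectrum.

There are two technical obstacles. The first is the truncation bias. Here we use the fact that an autoregressive fit reproduces the leading impulse-response coefficients even when its order is wrong. This is known for white inputs (Mullis and Roberts, 1976), and a related property is used in econometrics (Plagborg-Møller and Wolf, 2021).

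The second obstacle, and the main one, is the variance. It depends on the $L^4$ norm of the predictor polynomials of the noise, and bounding such norms is known as Steklov's problem. Bounds that hold for all orders are available for exponents slightly above 2 (Nazarov's theorem in Denisov, 2018; Alexis et al., 2022). For the exponent 4, they are false when the dynamic range is large (Denisov, 2018). Cesàro averages of these polynomials have been studied by Máté et al. (1991) and Bessonov and Nicolau (2026), but we know of no earlier bound on their averaged fourth moments. We derive one in Section 4.2.

Section 2 contains notation and assumptions, and Section 3 describes the algorithm. Section 4 states the results, which are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

- Filters are written as functions of the delay $z=q^{-1}$. A filter is exponentially stable if it is analytic in a neighborhood of the closed unit disc.
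- $\int f$ is the mean of $f$ over the unit circle, and $\|f\|_p$ is the corresponding $L^p$ norm.
- $|I|$ is the normalized length of an arc $I$, and $\langle f\rangle_I$ is the mean of $f$ over $I$.
- $\Pi_a(z)=(1-|a|^2)/|z-a|^2$ is the Poisson kernel, and $\langle f\rangle_a=\int f\,\Pi_a$ for $|a|<1$.
- $[f]_m$ is the Taylor polynomial of $f$ of degree $m$, and $\Gamma_m=[z\ \cdots\ z^m]'$.
- $\mathcal T_m(f)$ is the $m\times m$ lower-triangular Toeplitz matrix of $f$.
- $\mathcal S_\tau$ is the set of even measurable functions $\Phi$ on the circle with $1\le\Phi\le\tau$. It is a complete metric space under the $L^1$ distance.
- $c$ and $C$ are positive constants that may change between expressions.

### 2.2 Assumptions

**Assumption 1 (True system).** The scalar signals satisfy $y_t=G_\mathrm{o}u_t+v_t$, where $G_\mathrm{o}=L_\mathrm{o}/F_\mathrm{o}$ is stable. The model is $L/F$, with
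$$L=l_1z+\dots+l_{m_l}z^{m_l},\qquad F=1+f_1z+\dots+f_{m_f}z^{m_f},$$
and $\theta=[f_1\cdots f_{m_f}\ l_1\cdots l_{m_l}]'$. The true polynomials, obtained at $\theta_\mathrm{o}$, are coprime and have exactly these degrees.

**Assumption 2 (Noise).** The sequence $\{v_t\}$ is zero-mean and weakly stationary, and its spectral density $\Phi$ satisfies $c\le\Phi\le C$. Moreover,
$$\operatorname{Var}\sum_{t=1}^N v_{t-i}v_{t-j}\le CN\qquad\text{for all } i,j,N.$$

The variance condition does not restrict the spectrum. It holds whenever $v$ is obtained by a bounded filter from a martingale difference sequence with constant conditional variance and bounded fourth moments. Indeed, the sum is then a quadratic form whose matrix has squared Frobenius norm at most $CN$. In particular, it holds for all Gaussian noise with bounded spectrum.

**Assumption 3 (Input).** The input is $u_t=-Ky_t+F_r\nu_t$, where $\{\nu_t\}$ is Gaussian white noise of unit variance, independent of $\{v_t\}$. The filters $K$, $F_r$, $1/F_r$, and $S=(1+KG_\mathrm{o})^{-1}$ are exponentially stable, and the loop is in steady state.

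Only $u$ and $y$ are observed, and $K$ and $F_r$ are unknown. Open loop corresponds to $K=0$.

### 2.3 Benchmark covariance and predictor polynomials

Write $\Phi=\sigma^2/|A_\mathrm{o}|^2$, with $A_\mathrm{o}$ outer and $A_\mathrm{o}(0)=1$. Both $A_\mathrm{o}$ and its inverse are bounded, and $e_t=A_\mathrm{o}v_t$ is the innovation of the noise. Let
$$\gamma=\frac{SF_r}{F_\mathrm{o}}\begin{bmatrix}-G_\mathrm{o}\Gamma_{m_f}\\ \Gamma_{m_l}\end{bmatrix},\qquad M=\int\gamma\gamma^*|A_\mathrm{o}|^2 .$$
By Assumption 1, $M>0$. We call an estimate *efficient* if
$$\sqrt N(\hat\theta_N-\theta_\mathrm{o})\to\mathcal N(0,\sigma^2M^{-1})\quad\text{in distribution}. \tag{1}$$
This is the limit obtained by Galrinho et al. (2017a) for rational noise. It is the Cramér–Rao bound for Gaussian noise in open loop, and the covariance associated with an infinite-order noise model in closed loop.

The *predictor polynomial* $P_k$ minimizes $\int|P|^2\Phi$ over polynomials of degree at most $k$ with $P(0)=1$. The minimum is denoted $\sigma_k^2$. Scaling $\Phi$ does not change $P_k$.

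## 3 Semi-Parametric Weighted Null-Space Fitting Algorithm

Let $\eta=[a_1\cdots a_n\ b_1\cdots b_n]'$ collect the coefficients of the ARX polynomials $A=1+\sum a_kz^k$ and $B=\sum b_kz^k$. Define
$$\varphi_t=[-y_{t-1}\ \cdots\ -y_{t-n}\ \ u_{t-1}\ \cdots\ u_{t-n}]',$$
$$R_N=\frac1N\sum_{t=n+1}^N\varphi_t\varphi_t',\qquad r_N=\frac1N\sum_{t=n+1}^N\varphi_ty_t .$$

For $m\le n$, the coefficients of $z,\dots,z^m$ in $FB-LA$ form a vector $b-Q(\eta)\theta$, where $b=[b_1\cdots b_m]'$. This vector is affine in $\eta$, and we denote its Jacobian by $T(\theta)$.

**Algorithm 1.** For a given order $n$:

1. compute $\hat\eta=R_N^{-1}r_N$ and $\hat Q=Q(\hat\eta)$;
2. compute $\hat\theta^{\rm LS}=(\hat Q'\hat Q)^{-1}\hat Q'\hat b$;
3. compute $\hat\theta^n_N=(\hat Q'W\hat Q)^{-1}\hat Q'W\hat b$, where $W^{-1}=T(\hat\theta^{\rm LS})R_N^{-1}T'(\hat\theta^{\rm LS})$.

With $m=n$, this is the algorithm of Galrinho et al. (2017a). The inverses exist with probability tending to one, and the estimate may be defined arbitrarily otherwise.

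Given an order $n_0=n_0(N)$, we study both $\hat\theta_N^{n_0}$ and the average
$$\bar\theta_N=\frac1{n_0}\sum_{n=n_0}^{2n_0-1}\hat\theta_N^n. \tag{2}$$

**Assumption 4 (ARX-model order).** The sequence $n_0(N)$ is deterministic, $n_0\to\infty$, and $n_0^4/N\to0$. In addition, one of the following holds:

- (i) $m=\lceil n/2\rceil$ and $n_0/\log N\to\infty$;
- (ii) $m=n$, and $K$ and $F_r$ are constants.

Case (ii) is the unmodified algorithm with a white reference and a proportional controller, as in all the closed-loop simulations of Galrinho et al. (2017a). In neither case does the condition on the order involve the noise.

## 4 Theoretical Analysis

We first motivate the analysis informally. Appendix C shows that the estimation error is essentially a sample correlation between two independent signals. One is the reference innovation filtered by $\gamma P_n$, and the other is the noise filtered by $P_n$. The normalized covariance of this correlation is approximately
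$$\int\gamma\gamma^*|P_n|^4\Phi . \tag{3}$$
Replacing $P_n$ by $A_\mathrm{o}$ gives $\sigma^2M$, which leads to (1). Prediction theory guarantees that $P_n\to A_\mathrm{o}$ in $L^2$, but (3) calls for convergence in $L^4$.

### 4.1 Result from Denisov (2018)

The following result implies that there is no $L^4$ bound valid for all orders. We use it only for the negative statements of this paper.

**Theorem 1** (Denisov, 2018, Theorem 3.1)**.** *There is an absolute constant $C_0$ such that, for every $\tau>2$ and $k\geq1$,*
$$\sup_{1\le\Phi\le\tau}\|P_k\|_\infty>c(\tau)\,k^{1/2-C_0\tau^{-1/4}},$$
*where $c(\tau)>0$ and the supremum is over measurable weights, not necessarily even.*

The original statement concerns the monic orthogonal polynomial, which has the same modulus as $P_k$ on the circle.

### 4.2 Result for variance analysis by averaging over orders

Although $P_k$ can be large, this can happen only for few orders.

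**Theorem 2.**

*(a) For every $\tau$, there are $p>4$ and $C$, depending only on $\tau$, such that*
$$\frac1n\sum_{k=1}^n\|P_k\|_p^p\le C\qquad\text{for all } n\ge1 \text{ and }\Phi\in\mathcal S_\tau. \tag{4}$$

*(b) For every $\tau$ and every $\Phi\in\mathcal S_\tau$,*
$$\frac1n\sum_{k=1}^n\|P_k-A_\mathrm{o}\|_4^4\to0\qquad\text{as }n\to\infty .$$

*(c) For every $p>4$, there is $\tau$ for which (4) holds with no finite $C$.*

*Proof.* See Appendix B. ∎

The idea is that large values of $|P_k|$ are rare in two respects. They occupy few frequencies, because the energy of $P_k$ is controlled locally. They also occupy few orders, because of Bessel's inequality. Each of these two effects contributes 2 to the exponent.

### 4.3 Asymptotic distribution

Our main result is the following.

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(a) There is a set $\mathcal G\subset\mathbb N$ of density one, depending only on $\Phi$, such that $\hat\theta_N^{n_0}$ is efficient whenever $n_0(N)\in\mathcal G$ for all large $N$.*

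*(b) The averaged estimate $\bar\theta_N$ is efficient, with no further condition on $n_0(N)$.*

*Proof.* See Appendix D. ∎

For example, (2) with $n_0=\lceil(\log N)^2\rceil$ and $m=\lceil n/2\rceil$ is efficient for every system, noise, and experiment satisfying Assumptions 1–3.

The next theorem shows that no deterministic choice of a single order has this property.

**Theorem 4.** *Under Assumptions 1–4, $\|\hat\theta^{n_0}_N-\theta_\mathrm{o}\|=O_p(\sqrt{n_0/N})$.*

*Conversely, for every $\epsilon\in(0,1/2)$ there is $\tau$ with the following property. Let Assumptions 1, 3, and 4 hold, and let the noise be Gaussian. Then, for every $\Phi$ in a dense $G_\delta$ subset of $\mathcal S_\tau$,*
$$\frac{\sqrt N}{n_0^{1/2-\epsilon}}\,\|\hat\theta_N^{n_0}-\theta_\mathrm{o}\|\to\infty$$
*in probability along a subsequence of sample sizes.*

*Proof.* See Appendix E. ∎

The spectrum in Theorem 4 is fixed and does not depend on $N$. The loss is caused by variance, not by truncation bias. It occurs even for the unmodified algorithm in open loop with a white input.

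## 5 Conclusion

Semi-parametric WNSF does not need a smooth noise spectrum. For every spectrum bounded above and below, it attains the infinite-order benchmark for almost all ARX orders, and averaging over orders removes the exceptions. At the exceptional orders, the mean-square size of the leading error term can be inflated by nearly a factor $n$.

The results are asymptotic for each fixed spectrum, and finite-sample performance has not been studied here. We have not treated spectra with zeros or poles on the unit circle, nor the choice $m=n$ with a colored reference or a dynamic controller.

## A Auxiliary Results for the Proof of Theorem 2

In this appendix, $1\le\Phi\le\tau$ need not be even, and constants depend only on $\tau$. Let
$$P_k^\#(z)=z^{k+1}\overline{P_k(1/\bar z)},\qquad V_k=P_k^\#/(\sigma_kz).$$
We use the following standard facts (Simon, 2005, Chapters 1 and 2).

- The $V_k$ are the orthonormal polynomials in $L^2(\Phi)$. Both $P_k$ and $P_k^\#$ are orthogonal to $z,\dots,z^k$ in that space.
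- $P_k$ has no zeros in the closed disc, where $|P_k^\#|\le|P_k|$. Equality holds on the circle.
- $1\le\sigma_k^2\le\tau$, $\|P_k\|_2^2\le\tau$, and $\|P_k-A_\mathrm{o}\|_2\to0$.
- $P_{k+1}=P_k-\alpha_kP_k^\#$, where $|\alpha_k|<1$ and $\alpha_k\to0$.
- The Christoffel–Darboux formula holds:
$$(1-z\bar a)\sum_{j<k}V_j(z)\overline{V_j(a)}=\sigma_k^{-2}P_k(z)\overline{P_k(a)}-V_k(z)\overline{V_k(a)}. \tag{A.1}$$

We also use a consequence of Bernstein's inequality. A polynomial of degree $k$ has at least half its maximum modulus on an arc of length $c/k$ centered at a maximizer.

### Counting the orders at which a predictor is large

**Lemma 1.** *For $|a|<1$, there are at most $1/(1-|a|)$ orders $k$ with $|P_k(a)|^2>2\tau$.*

*Proof.* Every polynomial $f$ satisfies $(1-|a|^2)|f(a)|^2\le\|f\|_2^2\le\int|f|^2\Phi$. Hence,
$$\sum_{j\ge0}|V_j(a)|^2\le\frac1{1-|a|^2}.$$
Taking $z=a$ in (A.1) then gives $|P_k(a)|^2\le\tau(1+|V_k(a)|^2)$. Each order in question therefore has $|V_k(a)|^2>1$, and the displayed inequality bounds their number. ∎

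A related exact sum rule, for Schur functions, is due to Bessonov and Denisov (2021).

### Reverse mean-value inequality

**Lemma 2.** *If $|a|^{k+1}\le1/2$, then*
$$|P_k(a)|^2\le\langle|P_k|^2\rangle_a\le16\tau|P_k(a)|^2 .$$

*Proof.* The first inequality follows from subharmonicity. For the second, we may assume by continuity that $a\ne0$. Let $f=x+yz^{k+1}$, where $x$ and $y$ solve
$$x+a^{k+1}y=P_k(a),\qquad \bar y+a^{k+1}\bar x=P_k^\#(a).$$
Then $|x|+|y|\le2(|P_k(a)|+|P_k^\#(a)|)\le4|P_k(a)|$.

The polynomial $f-P_k$ vanishes at $a$ and $1/\bar a$, so it equals $(z-a)(1-\bar az)g$ with $\deg g\le k-1$. On the circle,
$$(f-P_k)\Pi_a=(1-|a|^2)\,zg,$$
which is orthogonal to $P_k$ in $L^2(\Phi)$. Thus $f-P_k$ is orthogonal to $P_k$ in $L^2(\Phi\Pi_a)$, and
$$\langle|P_k|^2\rangle_a\le\int|P_k|^2\Phi\Pi_a\le\int|f|^2\Phi\Pi_a\le16\tau|P_k(a)|^2.\qquad∎$$

### Localization

The next lemma is a form of the localization principle used by Aptekarev et al. (2016) and Denisov (2018).

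**Lemma 3.** *Let $\Phi$ and $\tilde\Phi$ take values in $[1,\tau]$ and agree on an arc $J$. For $z$ in the interior of $J$, their predictor polynomials satisfy*
$$|\tilde P_k(z)|\le C|P_k(z)|\left(1+\int_{\xi\notin J}\frac{|P_k(\xi)\tilde P_k(\xi)|}{|z-\xi|}\right).$$

*Proof.* Expanding $\tilde V_k$ in the basis $\{V_j\}$ and using its orthogonality in $L^2(\tilde\Phi)$, we obtain
$$\tilde V_k(z)=\frac{\sigma_k}{\tilde\sigma_k}V_k(z)+\sum_{j<k}V_j(z)\int\tilde V_k\overline{V_j}\,(\Phi-\tilde\Phi).$$
By (A.1), $\big|\sum_{j<k}V_j(z)\overline{V_j(\xi)}\big|\le2|P_k(z)P_k(\xi)|/|z-\xi|$ on the circle. The claim follows. ∎

## B Proof of Theorem 2

For an arc $I$, let $a_I$ be its midpoint multiplied by $1-|I|$. Then $\Pi_{a_I}\ge c/|I|$ on $I$.

### Part (a)

By summing over dyadic blocks, it suffices to prove that
$$\sum_{n\le k<2n}\|P_k\|_p^p\le Cn$$
when $n\ge2$ is a power of two. For $k$ in this range, let
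$$\rho=1-1/n,\qquad w_k(z)=|P_k(\rho z)|^2,\qquad h_k(a)=\langle|P_k|^2\rangle_a .$$
The integral means of the reversed polynomial increase with the radius, so
$$\|P_k\|_p\le\rho^{-k}\|P_k(\rho\,\cdot)\|_p\le16\|P_k(\rho\,\cdot)\|_p .$$
It is therefore enough to show that $\sum_k\int w_k^s\le Cn$ for some $s>2$. All arcs below are dyadic, with $|I|\ge1/n$.

*Step 1: averages are comparable to point values.* Because $\rho^{k+1}\le1/2$, Lemma 2 gives
$$w_k(a)\le h_k(\rho a)\le16\tau\,w_k(a),\qquad|a|\le1. \tag{B.1}$$
We claim that
$$c\,w_k(a_I)\le\langle w_k\rangle_I\le C\,w_k(a_I). \tag{B.2}$$
Let $g=w_k/w_k(a_I)$. The function $h_k(\rho\,\cdot)$ is harmonic, so (B.1) implies $\langle g\rangle_{a_I}\le16\tau$. This gives the upper bound.

Since $P_k$ has no zeros in the closed disc, $\log g$ is harmonic and $\langle\log g\rangle_{a_I}=0$. The function $g-1-\log g$ is non-negative, so
$$\langle g-1-\log g\rangle_I\le C\langle g-1-\log g\rangle_{a_I}\le C.$$
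Hence $\langle\log g\rangle_I\ge-C$, and Jensen's inequality gives the lower bound.

*Step 2: growth inside an arc.* Let $I'$ be either half of $I$. The points $a_I$ and $a_{I'}$ are at bounded hyperbolic distance. Harnack's inequality for $h_k(\rho\,\cdot)$, together with (B.1) and (B.2), gives $\int_{I'}w_k\ge c\int_Iw_k$.

Applying this to the other half gives $\int_{I'}w_k\le(1-c)\int_Iw_k$. Consequently, there is $b\in(0,1)$, depending only on $\tau$, such that
$$\langle w_k\rangle_{I'}\le2^b\langle w_k\rangle_I .$$

If $|I|=1/n$ and $z\in I$, the points $\rho z$ and $\rho a_I$ are also at bounded hyperbolic distance. Then
$$w_k(z)\le h_k(\rho z)\le Ch_k(\rho a_I)\le C\langle w_k\rangle_I.$$
Combining the last two bounds, every arc satisfies
$$\sup_Iw_k\le C(n|I|)^b\langle w_k\rangle_I. \tag{B.3}$$

*Step 3: stopping and counting.* We use a stopping argument of Calderón–Zygmund type. Call $I$ *heavy* for $k$ if $w_k(a_I)>2\tau$. The whole circle is not heavy, because $w_k(0)=1$.

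A maximal heavy arc has a parent that is not heavy, so it satisfies $\langle w_k\rangle_I\le C$ by (B.2). Outside the heavy arcs, $w_k\le C$, by (B.2) and (B.3) applied to arcs of length $1/n$. Using (B.3) on the maximal heavy arcs, we obtain
$$\int w_k^s\le C+C\sum_{I\text{ heavy for }k}|I|\,(n|I|)^{b(s-1)} .$$

By Lemma 1 at the point $\rho a_I$, each arc $I$ is heavy for at most $1/|I|$ orders. There are $2^j$ arcs of length $2^{-j}$, so
$$\sum_{n\le k<2n}\int w_k^s\le Cn+C\sum_{2^j\le n}2^j\,(n2^{-j})^{b(s-1)} .$$
The right side is at most $Cn$ when $b(s-1)<1$. Because $b<1$, we may choose $s>2$ with this property. This proves (a) with $p=2s$.

### Part (b)

Regard $P_k(z)-A_\mathrm{o}(z)$ as a function of $(k,z)$, with the uniform probability measure on the product of $\{1,\dots,n\}$ and the circle. Its $L^2$ norm tends to zero. Its $L^p$ norm is bounded by (a). Since $2<4<p$, Hölder's inequality shows that its $L^4$ norm tends to zero.

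### Part (c)

Choose $\beta<1/2$ with $\beta p>2$. By Theorem 1, there are $\tau$ and weights $1\le\tilde\Phi_i\le\tau$ whose predictors $\tilde P_i$ of order $i$ satisfy $\|\tilde P_i\|_\infty\ge ci^\beta$. By Bernstein's inequality, $\|\tilde P_i\|_p^p\ge ci^{\beta p-1}$.

For $\ell\ge2$, divide the circle into $2\ell$ equal arcs, and label those in the upper half $J_\ell,\dots,J_{2\ell-1}$. Set $\Phi(z)=\tilde\Phi_i(z^{12\ell})$ on $J_i$, and extend $\Phi$ evenly. For
$$12\ell i\le k<12\ell(i+1),$$
the predictor of order $k$ for the weight $\tilde\Phi_i(z^{12\ell})$ is $\tilde P_i(z^{12\ell})$, because this polynomial satisfies the orthogonality conditions. Each of the $2\ell$ arcs contains whole periods, so the mean square of this polynomial over each arc is at most $\tau$.

Apply Lemmas 1 and 2 to $\Phi$ at the $2\ell$ points $a_J$. For all but at most $4\ell^2$ of the orders $k\in[12\ell^2,24\ell^2)$, we obtain $\langle|P_k|^2\rangle_J\le C$ on all $2\ell$ arcs.

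Take such a $k$, with corresponding index $i$, and let $z$ lie in the middle third of $J_i$. By the Cauchy–Schwarz inequality on each arc, the integral in Lemma 3 is at most $C\sum_{j\le\ell}1/j\le C\log\ell$. The middle third also contains whole periods, so
$$\|P_k\|_p^p\ge\frac{c\,\|\tilde P_i\|_p^p}{\ell\,(\log\ell)^p}\ge\frac{c\,\ell^{\beta p-2}}{(\log\ell)^p}.$$
This holds for at least a third of the first $24\ell^2$ orders, and the right side is unbounded in $\ell$. ∎

## C Auxiliary Results for the Proofs of Theorems 3 and 4

From here on, constants may depend on the system, the noise, and the experiment. The signals $(y,u)$ and $(v,\nu)$ are related in both directions by exponentially stable filters. In particular,
$$v=y-G_\mathrm{o}u,\qquad\nu=(u+Ky)/F_r. \tag{C.1}$$
Hence the spectral matrix of $(y,u)$ is bounded above and below. The same holds for the eigenvalues of $\bar R=\mathbb E\varphi_t\varphi_t'$, uniformly in $n$.

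Let $\bar r=\mathbb E\varphi_ty_t$ and $\bar\eta=\bar R^{-1}\bar r$, with corresponding polynomials $\bar A$ and $\bar B$. The residual $\varepsilon_t=\bar Ay_t-\bar Bu_t$ is orthogonal to $\varphi_t$, and it can be written as
$$\varepsilon_t=E_nv_t+D_n\nu_t,\qquad E_n=(\bar A+K\bar B)S,\qquad D_n=(\bar AG_\mathrm{o}-\bar B)SF_r .$$
Here $E_n(0)=1$ and $D_n(0)=0$. Conversely,
$$\bar A=E_n+KD_n/F_r,\qquad\bar B=G_\mathrm{o}E_n-D_n/F_r. \tag{C.2}$$

### The limit ARX model and the noise predictor

**Lemma 4.** *As $n\to\infty$, $\|D_n\|_\infty\to0$ and $\|E_n/P_n-1\|_\infty\to0$.*

*Proof.* The innovation $e_t=A_\mathrm{o}(y_t-G_\mathrm{o}u_t)$ is the error in projecting $y_t$ on the whole past of $(y,u)$. Therefore $\mathbb E(\varepsilon_t-e_t)^2\to0$, and $(\bar A,\bar B)\to(A_\mathrm{o},A_\mathrm{o}G_\mathrm{o})$ in $L^2$.

Fix $\lambda<1$ such that the fixed filters in (C.1) and in the definitions of $E_n$ and $D_n$ have coefficients $O(\lambda^j)$. The $L^2$ convergence implies
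$$\sum_{k\le n}\lambda^{n-k}(|\bar a_k|+|\bar b_k|)\to0.$$
Thus there is $\kappa_n\to0$ such that the coefficients of $E_n$ and $D_n$ satisfy
$$|E_{n,j}|+|D_{n,j}|\le\kappa_n\lambda^{j-n},\qquad j>n. \tag{C.3}$$

For $1\le j\le n$, (C.1) expresses each of $v_{t-j}$ and $\nu_{t-j}$ as a linear function of $\varphi_t$ plus a remainder of standard deviation $O(\lambda^{n-j})$. The remainder belongs to the past, so it is orthogonal to $e_t$. Its correlation with $\varepsilon_t$ therefore equals its correlation with $\varepsilon_t-e_t$. After enlarging $\kappa_n$, still with $\kappa_n\to0$, we obtain
$$|D_{n,j}|+\Big|\int E_n\bar z^j\Phi\Big|=|\mathbb E\varepsilon_t\nu_{t-j}|+|\mathbb E\varepsilon_tv_{t-j}|\le\kappa_n\lambda^{n-j}. \tag{C.4}$$
By (C.3) and (C.4), $\|D_n\|_\infty\le C\kappa_n$.

The function $E_n-P_n$ vanishes at the origin. It therefore has an orthogonal expansion $\sum_{k\ge0}t_kP_k^\#$ in $L^2(\Phi)$. We bound the coefficients in two ranges.

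- For $k<n$, $P_k^\#$ is a combination of $z,\dots,z^{k+1}$ with bounded coefficients, and it is orthogonal to $P_n$. Then (C.4) gives $|t_k|\le C\kappa_n\lambda^{n-k}$.
- For $k\ge n$, $P_k^\#$ is orthogonal to $[E_n-P_n]_k$. Then (C.3) gives $|t_k|\le C\kappa_n\lambda^{k-n}$.

On the circle, $|P_{k+1}/P_k|$ lies between $1-|\alpha_k|$ and $1+|\alpha_k|$. Because $\alpha_k\to0$, this gives
$$|P_k^\#|=|P_k|\le C\lambda^{-|k-n|/2}|P_n|\qquad\text{for all }k,n.$$
The expansion thus converges uniformly, and $|E_n-P_n|\le C\kappa_n|P_n|$. ∎

### Linear expansion of the estimate

For filters $g$ and $h$ with real coefficients, let
$$X_N(g,h)=\frac1{\sqrt N}\sum_{t=1}^N(g\nu)_t(hv)_t .$$
The two factors are independent. For scalar $g$, this gives
$$\mathbb EX_N(g,h)^2=\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\Big(\int z^j|g|^2\Big)\Big(\int z^j|h|^2\Phi\Big). \tag{C.5}$$
This is the integral of $|h|^2\Phi$ against a Fejér mean of $|g|^2$. Hence,
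$$\mathbb EX_N(g,h)^2\le C\min\big\{\|g\|_4^2\|h\|_4^2,\ \|g\|_\infty^2\|h\|_2^2\big\}. \tag{C.6}$$

Define $\psi_n=[\gamma E_n]_m$ and $M_n=\int\psi_n\psi_n^*$. By Lemma 4, $E_n\to A_\mathrm{o}$ in $L^2$, so $M_n\to M$.

**Lemma 5.** *Under Assumptions 1–4,*
$$\sqrt N(\hat\theta_N^n-\theta_\mathrm{o})=M_n^{-1}X_N(\psi_n,E_n)+\delta_{N,n},$$
*where both $\|\delta_{N,n_0}\|$ and $n_0^{-1}\sum_{n=n_0}^{2n_0-1}\|\delta_{N,n}\|$ tend to zero in probability.*

*Proof.* All bounds below are uniform over $n_0\le n<2n_0$.

*Step 1: population identities.* Let $\boldsymbol\nu_t=[\nu_{t-1}\cdots\nu_{t-m}]'$, and let $\hat{\boldsymbol\nu}_t$ be its linear projection on $\varphi_t$. By (C.1),
$$\mathbb E\|\boldsymbol\nu_t-\hat{\boldsymbol\nu}_t\|^2\le d^2,$$
where $d=C\lambda^{n_0/2}$ in case (i) of Assumption 4, and $d=0$ in case (ii). In both cases $\sqrt Nd\to0$. Since $\varepsilon_t$ is orthogonal to $\hat{\boldsymbol\nu}_t$, we have $\|[D_n]_m\|_2\le Cd$.

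Let $\Lambda=\mathcal T_m(SF_r/F_\mathrm{o})$, which is bounded and has a bounded inverse. Write $T_\mathrm{o}=T(\theta_\mathrm{o})$ and $\bar Q=Q(\bar\eta)$. Let $\Psi$ be the matrix whose $j$th row is the coefficient of $z^j$ in $\psi_n'$, so that $\Psi'\Psi=M_n$. From (C.2) and the identity $(SF_r/F_\mathrm{o})(F_\mathrm{o}\bar B-L_\mathrm{o}\bar A)=-D_n$, we obtain
$$\Lambda\bar Q=\Psi+O(d),\qquad\Lambda(\bar b-\bar Q\theta_\mathrm{o})=O(d). \tag{C.7}$$

Any linear function of $\varphi_t$ has the form $-\tilde Ay_t+\tilde Bu_t$. Its part driven by $\nu$ is $(SF_r/F_\mathrm{o})(F_\mathrm{o}\tilde B-L_\mathrm{o}\tilde A)\nu_t$. This means that $\mathbb E\boldsymbol\nu_t\varphi_t'=\Lambda T_\mathrm{o}$, and consequently
$$\Lambda T_\mathrm{o}\bar R^{-1}\varphi_t=\hat{\boldsymbol\nu}_t,\qquad\Lambda T_\mathrm{o}\bar R^{-1}T_\mathrm{o}'\Lambda'=\mathbb E\hat{\boldsymbol\nu}_t\hat{\boldsymbol\nu}_t'=I+O(d^2). \tag{C.8}$$

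*Step 2: sampling errors.* Let
$$\Delta=\max_{n_0\le n<2n_0}\big(\|R_N-\bar R\|_F+\|r_N-\bar r\|\big).$$
Every sample covariance of $(v,\nu)$ has standard deviation $O(N^{-1/2})$. By absolute summability of the loop filters, the same holds for $(y,u)$. At order $2n_0$ there are $O(n_0^2)$ entries, each with bias $O(n_0/N)$, so the total error is $O_p(n_0/\sqrt N)$.

The matrices of lower order are submatrices, except for terms with $t\le2n_0$. These terms contribute $O_p(n_0^2/N)$ uniformly in $n$. Hence $\Delta=O_p(n_0/\sqrt N)$, and $\sqrt N\Delta^2\to0$ in probability.

*Step 3: the algorithm.* We work on the event that $\Delta$ is below a small constant, whose probability tends to one. Let
$$s_N=r_N-R_N\bar\eta=\frac1N\sum_{t=n+1}^N\varphi_t\varepsilon_t .$$
Since $\|\bar\eta\|\le C$, we have $s_N=O(\Delta)$, and
$$\hat\eta-\bar\eta=\bar R^{-1}s_N+O(\Delta^2),\qquad\hat Q=\bar Q+O(\Delta).$$
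By (C.7),
$$\hat b-\hat Q\theta_\mathrm{o}=T_\mathrm{o}\bar R^{-1}s_N+O(\Delta^2+d).$$
Also by (C.7), $\bar Q'\bar Q\ge cI$ for large $N$, so $\hat\theta^{\rm LS}-\theta_\mathrm{o}=O(\Delta+d)$. The matrix $T(\theta)$ is Lipschitz in $\theta$, uniformly in $n$. Then (C.8) gives $\Lambda W^{-1}\Lambda'=I+O(\Delta+d)$. Substituting in Step 3 of Algorithm 1,
$$\sqrt N(\hat\theta_N^n-\theta_\mathrm{o})=M_n^{-1}\Psi'\frac1{\sqrt N}\sum_{t=n+1}^N\hat{\boldsymbol\nu}_t\varepsilon_t+O\big(\sqrt N(\Delta^2+d)\big).$$

*Step 4: the leading term.* We make three changes, each of whose expected norm tends to zero uniformly in $n$.

- Replacing $\hat{\boldsymbol\nu}_t$ by $\boldsymbol\nu_t$ costs $O(\sqrt Nd)$, and $\Psi'\boldsymbol\nu_t=(\psi_n\nu)_t$.
- Removing $D_n\nu_t$ from $\varepsilon_t$ deletes a Gaussian quadratic form. Its mean is $O(\sqrt Nd)$. Its variance is at most $C\|\psi_n\|_2^2\|D_n\|_\infty^2$, which tends to zero by Lemma 4.
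- Starting the sum at $t=1$ costs $O(n/\sqrt N)$.

What remains is $M_n^{-1}X_N(\psi_n,E_n)$. ∎

## D Proof of Theorem 3

We first find the limit of $X_N^\mathrm{o}=X_N(\gamma A_\mathrm{o},A_\mathrm{o})$. For fixed scalar polynomials $g$ and $h$, the variable $X_N(g,h)$ is centered Gaussian given $v$. Its conditional variance is a fixed finite combination of sample covariances of $hv$. By Assumption 2, this converges in probability to $\int|g|^2|h|^2\Phi$. Hence,
$$X_N(g,h)\to\mathcal N\Big(0,\int|g|^2|h|^2\Phi\Big).$$
The bound (C.6) is uniform in $N$, so this limit extends to all $g$ and $h$ in the $L^4$ closure of the polynomials. That closure contains every bounded analytic function. Since $|A_\mathrm{o}|^2\Phi=\sigma^2$, the Cramér–Wold device gives
$$M^{-1}X_N^\mathrm{o}\to\mathcal N(0,\sigma^2M^{-1}). \tag{D.1}$$

Let $\omega_n=\|P_n-A_\mathrm{o}\|_4$. By Lemma 4, $\|E_n-A_\mathrm{o}\|_4\le C\omega_n+o(1)$. By M. Riesz's theorem, the operators $[\,\cdot\,]_m$ are uniformly bounded and converge strongly on the analytic functions in $L^4$. Therefore $\|\psi_n-\gamma A_\mathrm{o}\|_4\le C\omega_n+o(1)$ as well.

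Using bilinearity of $X_N$, (C.6), and $M_n\to M$, we obtain
$$\mathbb E\big\|M_n^{-1}X_N(\psi_n,E_n)-M^{-1}X_N^\mathrm{o}\big\|\le C(\omega_n+\omega_n^2)+o(1) \tag{D.2}$$
as $n\to\infty$, uniformly in $N$.

By Theorem 2(b), the Cesàro means of $\omega_n^4$ tend to zero. There is then a set $\mathcal G$ of density one along which $\omega_n\to0$, and this set depends only on $\Phi$. Part (a) follows from Lemma 5, (D.1), and (D.2).

The average of the right side of (D.2) over $n_0\le n<2n_0$ also tends to zero. Together with the second statement in Lemma 5, this gives
$$\sqrt N(\bar\theta_N-\theta_\mathrm{o})=M^{-1}X_N^\mathrm{o}+o_p(1),$$
which proves (b). ∎

## E Proof of Theorem 4

We write $n=n_0(N)$. Since $\|\psi_n\|_\infty^2\le n\|\psi_n\|_2^2\le Cn$, the upper bound follows from (C.6) and Lemma 5. We prove the lower bound in three steps.

*Step 1: a fixed spectrum with large predictors.* Let $\beta=1/2-\epsilon/4$, and choose $\beta'\in(\beta,1/2)$. By Theorem 1 and a rotation, there are $\tau$ and weights $1\le\tilde\Phi_k\le\tau$ whose predictors of order $k$ satisfy $|\tilde P_k(\mathrm i)|\ge ck^{\beta'}$.

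Let $\mathcal K$ be the infinite set of values of $n_0(N)$. For $j\in\mathbb N$, define
$$\mathcal F_j=\{\Phi\in\mathcal S_\tau:\ \|P_k\|_\infty\le jk^\beta\text{ for all }k\in\mathcal K\}.$$
This set is closed, because $P_k$ depends continuously on finitely many moments of $\Phi$.

Take any $\Phi_0\in\mathcal S_\tau$ and any short arc $J$ centered at $\mathrm i$. Replace $\Phi_0$ by $\tilde\Phi_k$ on $J$, and by the reflection of $\tilde\Phi_k$ on the conjugate arc. The resulting spectrum belongs to $\mathcal S_\tau$ and is within $2\tau|J|$ of $\Phi_0$ in $L^1$. By Lemma 3, its predictor satisfies $|P_k(\mathrm i)|\ge c_Jk^{\beta'}$. For large $k\in\mathcal K$, this spectrum lies outside $\mathcal F_j$.

Thus each $\mathcal F_j$ is nowhere dense. By Baire's theorem, the complement of their union is a dense $G_\delta$ set. Fix $\Phi$ in this set, and restrict $N$ to a subsequence along which $\|P_n\|_\infty\ge n^\beta$.

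*Step 2: the variance is large.* Let $z_0$ maximize $|P_n|$ on the circle, and set $a=(1-4n^{-1}\log n)z_0$. By Lemma 2 and Bernstein's inequality,
$$|P_n(a)|^2\ge c\,\langle|P_n|^2\rangle_a\ge c\,n^{2\beta}/\log n .$$
The coefficients of $P_n^2$ are bounded by $\tau$, and $|a|^m\le n^{-2}$ because $m\ge n/2$. Hence $P_n^2(a)=[P_n^2]_{m-1}(a)+o(1)$. The Cauchy–Schwarz inequality then gives
$$\|[P_n^2]_{m-1}\|_2\ge c\,n^{2\beta-1/2}/\log n=c\,n^{(1-\epsilon)/2}/\log n. \tag{E.1}$$

Let $g=[zSF_rE_n/F_\mathrm{o}]_m$ be the component of $\psi_n$ corresponding to $l_1$, and let $f=(SF_r/F_\mathrm{o})(E_n/P_n)^2$. Then $[gE_n]_m=z[fP_n^2]_{m-1}$. By Lemma 4 and the maximum principle, $1/f$ is analytic and uniformly bounded in the disc for large $n$. Therefore,
$$\|[P_n^2]_{m-1}\|_2\le\|1/f\|_\infty\,\|[fP_n^2]_{m-1}\|_2\le C\|gE_n\|_2. \tag{E.2}$$

Let $X=X_N(g,E_n)$. In (C.5), only the terms with $|j|<m$ are nonzero, and each is bounded. With (E.1) and (E.2), this gives
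$$\operatorname{Var}X=\int|gE_n|^2\Phi+O(n^2/N)\ge c\,n^{1-\epsilon}/(\log n)^2 .$$

*Step 3: divergence in probability.* The variable $X$ is a bilinear form in two independent Gaussian vectors. By a singular value decomposition, it has the law of $\sum_is_i\xi_i\zeta_i$, where the $\xi_i$ and $\zeta_i$ are independent standard Gaussian variables and $\sum_is_i^2=\operatorname{Var}X$. Hence,
$$\mathbb Ee^{\mathrm itX}=\prod_i(1+t^2s_i^2)^{-1/2}\le(1+t^2\operatorname{Var}X)^{-1/2}.$$

The variance of $Y=X/n^{1/2-\epsilon}$ tends to infinity, so the characteristic function of $Y$ tends to zero at every $t\ne0$. Integrating it against a standard Gaussian density gives $\mathbb Ee^{-Y^2/2}\to0$. Thus $|Y|\to\infty$ in probability.

Finally, $\|M_n^{-1}X_N(\psi_n,E_n)\|\ge c|X|$, and Lemma 5 completes the proof. ∎
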